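# The Sharp Update Exponent for Explicitly Stored Spectral Embeddings under a Fixed Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warm-started eigensolvers can update the spectral embedding of an evolving graph in a few iterations, but each iteration touches all $n$ nodes. We study how far the time per update can be reduced. Fix $r$ and $0<\mu<\lambda<1$. Suppose that, as single edges are inserted and deleted, the normalized adjacency matrix keeps at most $r$ eigenvalues in $[\lambda,1]$ and none in $(\mu,\lambda)$. The cost of tracking the leading subspace to accuracy $\varepsilon$ is then governed by
$$\tau=\frac{2\operatorname{arccosh}(1/\mu)}{\operatorname{arccosh}(\lambda/\mu)}.$$
For every $\tau_-<\tau$, we construct bounded-degree examples with $r=3$ on which any method that keeps the embedding in the column space of a stored $n\times R$ array must rewrite $\Omega(\min\{n/R,\varepsilon^{-\tau_-}\})$ rows per update, once this minimum exceeds a constant. For every $\tau_+>\tau$, we give a deterministic method with bounded $R$ and amortized update time $O(\varepsilon^{-\tau_+})$, independent of $n$ and of the degrees. It requires a near-linear setup from a rough initial embedding.

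## 1. Introduction

Spectral clustering represents the nodes of a graph by the leading eigenvectors of its normalized adjacency matrix. When the graph changes one edge at a time, recomputing this representation is wasteful. Charisopoulos, Benson, and Damle [5] analyze the natural remedy, which is to seed an eigensolver with the previous subspace. For small perturbations and a relative eigengap $\gamma$, their bound for a block Krylov method is $O(\gamma^{-1/2}\log(1/\varepsilon))$ iterations per update.

Their first requirement for an ideal method, however, is that the *work* per modification be independent of the dimension. Every iteration processes a full $n\times r$ block, and their measured running times grow linearly with $n$. This leaves a basic question: *can the linear cost be avoided, and at what price in the accuracy and the gap?*

### 1.1. Updating less than the whole embedding

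Perturbation and Rayleigh–Ritz schemes (see [7] and the references there) also update a full block. Faster guarantees are known for other objectives. Adil and Saranurak [1] maintain one vector of nearly maximal Rayleigh quotient under decreasing rank-one updates. Laenen and Sun [12] maintain the clusters of a well-clustered graph under insertions in constant amortized time. Neither tracks the invariant subspace under both insertions and deletions.

For static problems, truncated iterations can have dimension-independent cost [10], and Andoni, Krauthgamer, and Pogrow [2] give limits on solving linear systems locally. The closest precedent for our lower bound is the work of Jayaram et al. [11] on explicitly maintained PageRank vectors. We are not aware of earlier matching bounds on the time needed to update a spectral embedding.

### 1.2. Our contribution

Let $G_0,\dots,G_T$ be simple graphs on $[n]$ without isolated nodes, each differing from its predecessor in one edge. Write $N_t=D_t^{-1/2}A_tD_t^{-1/2}$, and fix $r$ and $0<\mu<\lambda<1$.

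**Assumption 1.** For every $t$, the matrix $N_t$ has no eigenvalue in $(\mu,\lambda)$ and at most $r$ eigenvalues in $[\lambda,1]$.

Let $\mathcal V_t$ be the invariant subspace for $[\lambda,1]$ and $\Pi_t$ its orthogonal projector. The dimension of $\mathcal V_t$ may change over time. Put
$$\psi_0=\operatorname{arccosh}(1/\mu),\qquad \psi_1=\operatorname{arccosh}(\lambda/\mu),\qquad \tau=2\psi_0/\psi_1>2.$$

A *method of width $R$* stores an array $X_t\in\mathbb R^{n\times R}$ and, after each update, supplies a coefficient matrix $Z_t$. It is *$\varepsilon$-accurate* at time $t$ if $\hat V_t=X_tZ_t$ has orthonormal columns and $\|\hat V_t\hat V_t^\top-\Pi_t\|\le\varepsilon$. This covers the methods of [5], as well as methods that retain $R\gg r$ vectors for reuse. Our lower bound counts only the rows in which $X_t$ differs from $X_{t-1}$. Computing $Z_t$, and all other work, is free.

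**Theorem 1.1.** Let $0<\tau_-<\tau$. There is a constant $C=C(\lambda,\mu,\tau_-)$ with the following property. If $W:=\min\{n/R,\varepsilon^{-\tau_-}\}\ge C$ and $T\ge C$, then there is a distribution over sequences $G_0,\dots,G_T$ such that:

1. all degrees are at most $C$, and $\|N_t-N_{t-1}\|<(\lambda-\mu)/4$;
2. each $N_t$ has three eigenvalues in $[\lambda,1]$ and all others in $[-\mu,\mu]$;
3. every method of width $R$ that is $\varepsilon$-accurate at each time with probability at least $2/3$ rewrites at least $TW/C$ rows in expectation.

**Theorem 1.2.** Let $\tau_+>\tau$ and $0<\varepsilon<1/2$, and let Assumption 1 hold. Suppose we are given $\lambda,\mu,r$ and an orthonormal $\hat V_0$ with $\|\hat V_0\hat V_0^\top-\Pi_0\|\le1/2$. There is a deterministic method of width $O(1)$ that is $\varepsilon$-accurate at all times and runs in total time
$$O\big(|G_0|\log^{O(1)}(1/\varepsilon)+T\varepsilon^{-\tau_+}\big),$$
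where $|G_0|$ is the number of edges of $G_0$. The constants depend only on $\lambda,\mu,r,\tau_+$.

Thus, for $r\ge3$, the optimal exponent among methods of bounded width is exactly $\tau$. At fixed accuracy, the dimension-independent work sought in [5] is attainable in the amortized sense. When $\varepsilon\le n^{-1/\tau_-}$, linear work per update is unavoidable for these methods, even on sequences that satisfy the Davis–Kahan condition of [5].

The exponent has a simple interpretation. Chebyshev acceleration needs about $k=\log(1/\varepsilon)/\psi_1$ iterations. Define $b>1$ by $2\sqrt b/(1+b)=\mu$, so that $b$ is the (possibly fractional) branching number of a regular tree of spectral radius $\mu$. Then $\varepsilon^{-\tau}=b^k$. The optimal cost is exponential in the iteration count, and the base is set by $\mu$ rather than by the degrees. For example, when $\mu=0.6$ we have $\tau\approx2.28$ for $\lambda=0.9$ and $\tau\approx4.95$ for $\lambda=0.66$.

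### 1.3. Notation

Let $d_u$ be the degree of $u$ and $\operatorname{vol}(S)=\sum_{u\in S}d_u$. The *height* of a vector $x$ at $u$ is $|x_u|/\sqrt{d_u}$, and
$$\|x\|_q=\Big(\sum_u d_u\,\big|x_u/\sqrt{d_u}\big|^q\Big)^{1/q}.$$
These are the $L^q(\operatorname{vol})$ norms of $D^{-1/2}x$. In those coordinates $N$ becomes the random walk matrix $P=D^{-1}A$, so $N$ is a contraction in each of these norms. The norm $\|x\|=\|x\|_2$ is Euclidean. An extra subscript, as in $\|x\|_{q,t}$, specifies the graph. We write $\mathbf 1_S$ both for the indicator of $S$ and for the restriction to $S$.

Fix $\tau_+>\tau$, and set $\sigma=1/\tau_+$, $1/p=1/2+\sigma$, and $1/p'=1/2-\sigma$. Hölder's inequality gives
$$|\langle x,y\rangle|\le\|x\|_p\|y\|_{p'},\qquad \|x\|_p\le\|x\|_1^{2\sigma}\|x\|^{1-2\sigma},\qquad \|x\|_p\le\operatorname{vol}(\operatorname{supp}x)^\sigma\|x\|.\tag{1.1}$$

The symbol $\tilde O$ hides powers of the logarithm of the inverse accuracy, and never a function of $n$. Elementary real operations (including reading a binary exponent) and spectral decompositions of constant size have unit cost. The graph is held in adjacency lists, and a deletion comes with a pointer to its edge.

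## 2. Local methods for eigenvalue problems

This section collects the tools behind Theorem 1.2. Since $\tau_+>\tau$, we may choose $\lambda'$ with
$$\mu\cosh(2\sigma\psi_0)<\lambda'<\lambda .$$
Let $\Gamma$ be the circle with diameter $[\lambda',2]$. Every $z\in\Gamma$ satisfies $\lambda'\le|z|\le2$ and lies at distance at least $\delta=\min\{\lambda'-\mu,\lambda-\lambda'\}$ from the spectrum. With $\mathcal R(z)=(z-N)^{-1}$, we have $\|\mathcal R(z)\|\le1/\delta$ and $\Pi=\frac1{2\pi i}\oint_\Gamma\mathcal R(z)\,dz$.

As in contour-integral eigensolvers [13], we use the trapezoidal rule. If $\Gamma$ has center $z_0$ and radius $\varrho<1$, and $z_1,\dots,z_k$ are the nodes $z_0+\varrho e^{2\pi ij/k}$, then
$$\sum_j\frac{z_j-z_0}{k}\,\frac1{z_j-x}=\frac1{1-((x-z_0)/\varrho)^k}.\tag{2.1}$$
Hence $O(\log(2/\eta))$ nodes give $\Pi$ to accuracy $\eta$, with weights of total modulus less than one.

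**Sparsity of the resolvent.** The exponent $\tau$ enters through the following estimate, proved in Appendix B.1.

**Proposition 2.1.** Under Assumption 1, the operators $\mathcal R(z)$, $z\in\Gamma$, and $\Pi$ have norm $O(1)$ in both $\|\cdot\|_p$ and $\|\cdot\|_{p'}$. The bound does not depend on the graph.

The quantity $\mu\cosh(2\sigma\psi_0)$ is the classical $L^p$ spectral radius of a regular tree, and our proof starts from a two-point inequality of Stroock–Varopoulos type [15]; see [3] for $L^p$ spectra of graphs. The main difficulty is to obtain a uniform bound in the presence of $r$ outlying eigenvalues, whose eigenvectors may live at any scale.

*Level $j$* of a vector $w$ is its restriction $w_j$ to the nodes where its height lies in $(2^{-j-1},2^{-j}]$.

**Lemma 2.2.** There is a constant $c_0\in(0,1)$ such that every $w$ with $\|w\|\le2$ and $\|\Pi w\|\ge1/2$ has a *heavy* level, meaning one with $\|w_j\|\ge c_0$.

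*Proof.* Let $a_j=\|w_j\|$. We have $\|\Pi w_j\|^2\le a_j^2\sum_{u\in\operatorname{supp}w_j}\Pi_{uu}$, so $\sum_j\|\Pi w_j\|^2\le r\max_ja_j^2$. Also $\|w_i\|_p\le4^{\sigma(i+1)}a_i^{2/p}$ and $\|w_j\|_{p'}\le4^{-\sigma j}a_j^{2/p'}$. For $j>i$, Proposition 2.1 and Young's inequality therefore give $|\langle\Pi w_i,w_j\rangle|=O(4^{-\sigma(j-i)})(a_i^2+a_j^2)$. Splitting $\|\Pi w\|^2=\sum_{i,j}\langle\Pi w_i,\Pi w_j\rangle$ at $|i-j|=k$ yields
$$1/4\le(2k+1)\,r\max_ja_j^2+O(4^{-\sigma k}).$$
Take $k$ to be a large constant. ∎

**Batches of updates.** Changing one degree rescales an entire row of $N$, so $N_t-N_s$ need not be sparse. The next lemma handles this.

**Lemma 2.3.** Let $m=t-s\ge1$ and $E=N_t-N_s$. Let $m_u$ count the updates in $(s,t]$ incident to $u$.

(a) $\|Ex\|_{p,t}\le6m^\sigma\|x\|$ and $\|Ex\|\le6m^\sigma\|x\|_{p',s}$.

(b) For $0<\eta\le1/2$, let $S=\{u:m_u>\eta d_{t,u}\}$, and obtain $\tilde E$ from $E$ by zeroing the block $S^c\times S^c$. Then $\|E-\tilde E\|\le4\eta$, and the nonzeros of $\tilde E$ can be listed in time $O(m/\eta)$.

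*Proof.* Use primes for time $t$ and no primes for time $s$. We have
$$D'^{1/2}E=(A'D'^{-1/2}-AD^{-1/2})-(D'^{1/2}-D^{1/2})N .$$
Note that $|\sqrt{d'_v}-\sqrt{d_v}|\le\sqrt{m_v}$. In column $v$ of the first term, the retained, gained, and lost neighbors each contribute at most $\sqrt{m_v}$ to the absolute sum. Since $\sum_vm_v=2m$, Cauchy–Schwarz gives $\|Ex\|_{1,t}\le4\sqrt{2m}\|x\|$. Combining this with $\|E\|\le2$ and (1.1) proves the first inequality in (a). Exchanging $s$ and $t$ and using duality proves the second.

For (b), write $E=D'^{-1/2}(A'-A)D'^{-1/2}+(\Theta N\Theta-N)$ with $\Theta=(D/D')^{1/2}$, and restrict to $S^c\times S^c$. The first term is symmetric and similar to a matrix with absolute row sums at most $\eta$. The second has norm at most $3\eta$, because $|\Theta_{uu}-1|\le\eta$ on $S^c$. Finally, row $u\in S$ has at most $d'_u+m_u=O(m_u/\eta)$ nonzeros, which can be read from the adjacency lists and the log of updates. ∎

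**Remark 1.** When $S$ is empty, part (b) bounds $\|E\|$ without the degree ratio or rank appearing in [5, §4.1]. Here one must count all modified edges at a node, not the net change of degree, since a degree-preserving swap changes $N$.

**Local solves.** The following lemma uses the iterate-and-coarsen scheme of Cohen, Dahmen, and DeVore [6]. It is proved in Appendix B.2.

**Lemma 2.4.** Let $z\in\Gamma$, $B\ge1$, and $0<\eta\le1/2$. Suppose $\|w\|=O(1)$ and $\|w\|_p\le B$, and that we are given $\tilde w$ with $k$ nonzeros and $\|\tilde w-w\|\le\eta$. In time $\tilde O(k+\min\{(B/\eta)^{\tau_+},|G|\})$ we can compute $x$ with
$$\|x-\mathcal R(z)w\|=O(\eta),\qquad \operatorname{vol}(\operatorname{supp}x)=O((B/\eta)^{\tau_+}).$$

## 3. Subspace estimation in dimension-independent time

### 3.1. Outline of our approach

Correcting the previous estimate locally after each update is not enough, because truncation errors accumulate. Instead, we keep a bounded number of simple vectors, called seeds, whose projections span $\mathcal V_t$, and we track those projections. A seed need only be correlated with $\mathcal V_t$, so it inherits no error from earlier estimates. A seed of volume $L$ is useful for $\Omega(L)$ updates, which pays for computing its projection.

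### 3.2. Detailed description

#### 3.2.1. Tracking one seed

A *seed* is a nonzero $f\in\{0,\pm1\}^n$ together with its creation time $s$. Its *size* is $L=\operatorname{vol}_s(\operatorname{supp}f)$. For $s\le t\le s+L$, put $y_t=D_t^{1/2}f/\sqrt L$. The support has volume at most $3L$ during this period, so
$$\|y_s\|=1,\qquad \|y_s\|_{p,s}=L^\sigma,\qquad \|y_t\|\le2,\qquad \|y_t\|_{p',t}\le2L^{-\sigma}.$$

Let $t'<t$ lie in this period, and put $m=t-t'$ and $E=N_t-N_{t'}$. Then $\|y_t-y_{t'}\|\le\sqrt{2m/L}$ and $\|y_t-y_{t'}\|_{1,t}\le2m/\sqrt L$. Hence $\|y_t-y_{t'}\|_{p,t}\le2m^\sigma$ by (1.1). Moreover,
$$\mathcal R_ty_t-\mathcal R_{t'}y_{t'}=\mathcal R_t\,(E\mathcal R_{t'}y_{t'}+y_t-y_{t'}).$$
Apply Lemma 2.3(a) and Proposition 2.1, and integrate over $\Gamma$. For some constant $C_1$, we obtain
$$\|\Pi_ty_t-\Pi_{t'}y_{t'}\|\le C_1(m/L)^\sigma.\tag{3.1}$$

**Lemma 3.1.** For $0<\eta\le1/2$, we can maintain a real vector within $\eta$ of $\Pi_ty_t$ for $s\le t\le s+L$. The work up to time $t$ is
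$$\tilde O\big(\min\{L\eta^{-\tau_+},|G_s|\}+(t-s)\eta^{-\tau_+}\big).$$

*Proof.* It suffices to achieve error $O(\eta)$. We refresh only at the times $t_i=s+im_0$, where $m_0=\lceil L\eta^{\tau_+}\rceil$. By (3.1), the delay contributes error at most $C_1\eta$. Each index $i$ has at most $J=O(\log(2/\eta))$ binary digits.

By (2.1), it suffices to maintain $x^{(i)}\approx\mathcal R_{t_i}(z)y_{t_i}$ at each quadrature node $z$ and to take the real part of the weighted sum. Compute $x^{(0)}$ to error $\eta/J$ by Lemma 2.4.

For $i\ge1$ we use a binary counter, as in [4]. Let $i'$ be $i$ with its lowest nonzero bit cleared, and put $m=t_i-t_{i'}$. Restore $x^{(i')}$ by undoing the later corrections, which are kept on a stack. Then add an approximation, with error at most $\eta/J$, to
$$\mathcal R_{t_i}(z)\big((N_{t_i}-N_{t_{i'}})x^{(i')}+y_{t_i}-y_{t_{i'}}\big).$$
An exact correction would leave the residual $y_t-(z-N_t)x$ unchanged from index $i'$ to index $i$. The approximate one changes it by at most $3\eta/J$. The chain $i,i',\dots,0$ has at most $J+1$ terms, so all residuals have norm at most $6\eta$. Consequently $x^{(i)}$ has error $O(\eta)$ and norm at most $5/\delta$.

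The right-hand side of the correction therefore has $p$-norm $O(m^\sigma)$. By Lemmas 2.3 and 2.4, the correction costs $\tilde O(m\eta^{-\tau_+})$, and undoing it costs no more. Each of the at most $J$ possible values of $m$ occurs at most $(t-s)/m$ times. ∎

#### 3.2.2. Keeping the subspace covered

Set $\xi=c_0/20$ and $\xi'=\xi/20$, and choose $c_1\in(0,1)$ with $C_1c_1^\sigma\le\xi$. A seed is *live* for $s\le t\le s+c_1L$. We track it for one further step, which is still within the range of Lemma 3.1. Our invariant is:

> $(\mathrm I_t)$ For every unit $v\in\mathcal V_t$, some live seed satisfies $|\langle y_t,v\rangle|\ge\xi$.

**Lemma 3.2.** In time $O(1)$ we can find a set $U_t$ of volume $O(1)$ with the following property. Let $Y$ have as columns the vectors $e_u$, $u\in U_t$, and the vectors $y_t$ of the seeds live at time $t-1$. If $(\mathrm I_{t-1})$ holds, then $\|Y^\top v\|\ge\xi'$ for every unit $v\in\mathcal V_t$.

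*Proof.* We have $\Pi_t-\Pi_{t-1}=\frac1{2\pi i}\oint\mathcal R_tE\mathcal R_{t-1}\,dz$ with $E=N_t-N_{t-1}$. Replace the integral by a quadrature rule and $E$ by $\tilde E$, both with small constant error. The matrix $\tilde E$ has $O(1)$ nonzero columns. Each is a restriction of a column of $E$, and so has $p$-norm at most $6$. Apply Lemma 2.4 to these columns at each quadrature node, again with small constant error, and let $U_t$ be the union of the resulting supports. Then
$$\|\mathbf 1_{U_t^c}(\Pi_t-\Pi_{t-1})\|\le\xi'.$$
Also add to $U_t$ each endpoint $u$ of the updated edge with $d_{t-1,u}\le1/\xi'$.

If $\|\mathbf 1_{U_t}v\|\ge\xi'$, we are done. Otherwise $\|v-\Pi_{t-1}v\|\le2\xi'$, and $(\mathrm I_{t-1})$ supplies a seed with $|\langle y_{t-1},v\rangle|\ge\xi-6\xi'$. The vector $y_t-y_{t-1}$ is supported on the two endpoints. At such an endpoint $u$, its modulus is at most $2/d_{t-1,u}$, while $|v_u|/d_{t-1,u}\le\xi'$. Hence $|\langle y_t,v\rangle|\ge\xi-10\xi'\ge\xi'$. ∎

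#### 3.2.3. The algorithm

Let $K=\lceil(1+2/\xi)^r\rceil$, and let $R$ be $2K+r$ plus the bound on $|U_t|$. Each occupied column of the array is computed to accuracy $\eta=\varepsilon\xi\xi'/(8\sqrt R)$, and the other columns are zero. Let $\mathcal C$ be the finite set of points of $\frac{\xi}{16R}\mathbb Z^R$ with norm at most $1/\xi'$.

We maintain the Gram matrix of the array. For each $c\in\mathcal C$, we also maintain the levels of $Xc$ as linked lists, together with their squared norms and a list of the heavy levels. Only the levels $-1\le j\le\log_2(n/c_0)$ are needed. All of this costs $O(1)$ per changed entry or degree.

**Algorithm 1 (step $t$).**

1. Erase the previous temporary columns and the seeds that were not live at time $t-1$. Apply the edge update and advance the remaining columns by Lemma 3.1.
2. For each $u\in U_t$, add a temporary column approximating $\Pi_te_u$. Call the array at this point $X$.
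3. Use the Gram matrix to choose $Z_t$ so that $XZ_t$ consists of the left singular vectors of $X$ with singular values above $\xi'/2$.
4. For each $c\in\mathcal C$ supported on the occupied columns of $X$, let $w=Xc$. Suppose that $3/4\le\|w\|\le5/4$, and that $|\langle x,w\rangle|<3\xi$ for the column $x$ of every live seed, including those just created. Then create the seed $f=\operatorname{sign}(w_j)$ from a heavy level $w_j$, and store its column in a free position.

At $t=0$, lines 1 and 2 are replaced by computing temporary columns $X\approx\Pi_0Y$ with $Y=\hat V_0$. This takes time $\tilde O(|G_0|)$ by Lemma 2.4, and the conclusion of Lemma 3.2 holds for this $Y$ by hypothesis.

*Proof of Theorem 1.2.* We establish the first three claims below by induction on $t$, and then bound the time.

*Accuracy.* By Lemma 3.2, $\Pi_tY$ has $\dim\mathcal V_t$ singular values that are at least $\xi'$, and the rest vanish. Also $\|X-\Pi_tY\|\le\sqrt R\eta<\xi'/2$. Line 3 therefore finds the correct dimension, and $\|(I-\Pi_t)\hat V_t\|\le2\sqrt R\eta/\xi'\le\varepsilon$. For subspaces of equal dimension, this norm equals the distance between the projectors.

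*The invariant.* Every $w$ in line 4 satisfies $\|w-\Pi_tw\|\le\xi/8$. Hence Lemma 2.2 supplies the required heavy level, and a new seed satisfies
$$\langle y_t,w\rangle\ge\|w_j\|/2\ge10\xi.$$
Each unit $v\in\mathcal V_t$ equals $\Pi_tYc$ for some $c$ with $\|c\|\le1/\xi'$. Round $c$ toward zero onto the grid. Since $\|Y\|\le2\sqrt R$, this gives a vector $w$ in line 4 with $\|w-v\|\le\xi/4$. Either $w$ creates a seed, or some live column satisfies $|\langle x,w\rangle|\ge3\xi$. In both cases the corresponding seed has $|\langle y_t,v\rangle|=|\langle\Pi_ty_t,v\rangle|\ge\xi$.

*The width.* Suppose a seed $y$ is created from $w$ at time $s$, and $y'$ is another seed that is already live. Then $\langle\Pi_sy_s,w\rangle\ge9\xi$ and $|\langle\Pi_sy'_s,w\rangle|\le4\xi$, so the two projections are at least $4\xi$ apart. By (3.1), each moves by at most $\xi$ while both remain live. The projections of the live seeds are thus $2\xi$-separated points in a ball of radius $2$ and dimension at most $r$. There are at most $K$ of them, so $R$ columns suffice.

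*The time.* A temporary column at time $t\ge1$ is the projection of a seed of size $O(1)$, and costs $\tilde O(\varepsilon^{-\tau_+})$. At most $K$ seeds are live at once, so advancing them costs $\tilde O(T\varepsilon^{-\tau_+})$ in total.

It remains to count the cost of creating seeds. A seed of size $L$ that expires by time $T$ is live for more than $c_1L$ steps. The sizes of all such seeds therefore sum to $O(T)$, and creating them costs $\tilde O(T\varepsilon^{-\tau_+})$. At most $K$ other seeds are created, each in time $\tilde O(|G_0|+T)$. Erasing a column costs no more than writing it. Finally, running the method with an exponent strictly between $\tau$ and $\tau_+$ absorbs the logarithms in the term proportional to $T$. ∎

## 4. A hard family of evolving graphs

We now prove Theorem 1.1. The example is a small clique that receives one visiting node at a time. Each visitor carries a long, tree-like tail, which must then appear in the embedding. Following Ganguly and Srivastava [9], we glue two copies of each tail together to obtain exactly supported antisymmetric eigenvectors.

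### 4.1. Construction

Let $\omega>0$ be small, to be fixed in Lemma 4.2. Put $\mu_0=\mu-\omega$, and define $b>1$ by $2\sqrt b/(1+b)=\mu_0$. Choose an integer $\Delta\ge36/\omega^2$ and an even integer $\Delta'\ge2b\Delta$. Then take $n_1\ge\Delta$ large and $Q=\lfloor n_1(\lambda+\omega)/(1-\lambda-\omega)\rfloor$, so that
$$\lambda\le\frac{Q-1}{Q+n_1}<\frac Q{Q+n_1}\le\lambda+\omega,\qquad \frac{1+\sqrt Q}{n_1}\le\frac\omega2,\qquad \frac4{n_1}<\frac{\lambda-\mu}4 .$$
We also take $n_1$ above the size threshold in Theorem A.2 for degree $\Delta'$. All these quantities are constants.

A *funnel* of depth $H$ has a root (layer $0$) and layers $1,\dots,H$ of sizes $n_1$ and $n_{i+1}=\lceil(b+\omega)n_i\rceil$. The root is adjacent to all of layer $1$. For $i\ge1$, each node of layer $i+1$ has $\Delta$ parents in layer $i$, assigned cyclically. Each node in layers $1,\dots,H-1$ then has between $b\Delta$ and $(b+2\omega)\Delta$ children. A *double funnel* consists of two copies, the plus and minus sides, which share layer $H$.

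The base graph contains $Q$ *core* and $M=6R$ *spare* double funnels. On each side, the $Q$ core roots form a clique. We add padding nodes to reach $n$ nodes in total. On the union of the last layers and the padding, we place a $\Delta'$-regular expander from Theorem A.2.

The updates come in rounds. In each round we pick a spare double funnel $j$ uniformly and independently. We insert the $2Q$ edges joining its two roots to the core roots on their respective sides, and then we delete these edges.

**Lemma 4.1.** If $H$ exceeds a constant, then items 1 and 2 of Theorem 1.1 hold throughout.

*Proof.* The degrees are bounded, and Lemma 2.3(b) with $\eta=1/n_1$ bounds the size of each update.

Split $N$ according to funnel edges, expander edges, and edges between roots. At every node, the parents account for at most a fraction $1/(1+b)$ of the degree. The function $\phi=b^{-i/2}$ on layer $i$ therefore satisfies $P_{\mathrm{funnel}}\phi\le\mu_0\phi$. By the Schur test, the funnel part has norm at most $\mu_0$.

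The expander part is a positive semidefinite matrix of rank one, plus a remainder of norm at most $3/\sqrt{\Delta'}\le\omega/2$. On each side, the edges between roots form a clique and a star. They contribute a positive semidefinite matrix of rank one, plus a remainder of norm at most $(1+\sqrt Q)/n_1\le\omega/2$. Thus $N$ is within $\mu$ of a positive semidefinite matrix of rank three. This gives $\lambda_4(N)\le\mu$ and $\lambda_n(N)\ge-\mu$.

Next, consider the two sets of core roots and the set of all nodes outside layers $0$ and $1$. These three sets are disjoint and mutually nonadjacent. Their vectors $D^{1/2}\mathbf 1_S$ have Rayleigh quotients at least $\lambda$, $\lambda$, and $1-n_2/n_H$, respectively. Hence $\lambda_3(N)\ge\lambda$ for large $H$. ∎

### 4.2. The tail of a visitor

Let $S_j$ be layer $H-1$ on the plus side of spare funnel $j$, and let $\ell=|S_j|=n_{H-1}$.

**Lemma 4.2.** If $\omega$ is small enough, there is a constant $c>0$ with the following property. When visitor $j$ is fully attached, the leading subspace contains a unit vector $v^{(j)}$ that vanishes on $S_i$ for all $i\ne j$, and whose entries on $S_j$ are at least $\nu$, where
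$$\ell\nu^2\ge c\,\ell^{-2/\tau_-}.$$

*Proof.* Let $\Omega$ consist of layers $0,\dots,H-1$ on the plus side of the core funnels and of funnel $j$. This set is connected. Let $g>0$ be the Perron function of $P$ restricted to $\Omega$, with eigenvalue $\lambda_*$. Extend $g$ by $-g$ on the minus side and by zero elsewhere. The contributions cancel in layer $H$, so the extension is an eigenfunction of $P$. Normalize it so that $v^{(j)}=D^{1/2}g$ is a unit vector.

Testing on the roots gives $\lambda_*\ge Q/(Q+n_1)\ge\lambda$. The edges from the roots to layer $1$ form disjoint stars, each of normalized norm at most $\Delta^{-1/2}\le\omega$. Removing them leaves blocks of norm at most $\lambda+\omega$ and $\mu_0$. Hence $\lambda_*\le\lambda_+:=\lambda+2\omega$.

The funnel part of $N$ has norm at most $\mu_0$, and $v^{(j)}$ vanishes on the expander. So $v^{(j)}$ has squared mass at least $\lambda-\mu_0$ on the roots. By symmetry, this mass is shared equally among the $2(Q+1)$ participating roots.

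Let $g_i$ be the minimum of $g$ on layer $i$ of the plus side of funnel $j$. The eigenvalue equation shows that $g_1$ is bounded below by a positive constant. For $2\le i\le H-1$, it gives
$$\lambda_+g_i\ge a\,g_{i-1}+a'g_{i+1},\qquad a=\frac1{1+b+2\omega},\quad a'=\frac b{1+b},\quad g_H=0 .$$
The ratios $\rho_i=g_i/g_{i-1}$ thus satisfy $\rho_H=0$ and $\rho_i\ge a/(\lambda_+-a'\rho_{i+1})$, with positive denominators.

Starting from zero, the iterates of the increasing map $x\mapsto a/(\lambda_+-a'x)$ increase to the smaller root $\zeta$ of $a'x^2-\lambda_+x+a$. This root is real because $4aa'\le\mu_0^2<\lambda_+^2$. Hence $\rho_2,\dots,\rho_{H-1}$ are all at least $a/\lambda_+$, and all but a bounded number of them exceed $(1-\omega)\zeta$. We may therefore take $\nu=c'((1-\omega)\zeta)^H$ for a constant $c'>0$.

Since $\ell\ge b^{H-2}$, the quantity $\ell^{1+2/\tau_-}\nu^2$ is at least a constant times
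$$\big(b^{1+2/\tau_-}(1-\omega)^2\zeta^2\big)^H.$$
As $\omega\to0$, we have $b\to e^{2\psi_0}$ and $\zeta\to e^{-\psi_0-\psi_1}$. The base tends to $\exp(4\psi_0/\tau_--2\psi_1)$, which exceeds one precisely because $\tau_-<\tau$. ∎

### 4.3. Extra columns do not help

*Proof of Theorem 1.1.* Choose $H$ maximal subject to $\ell\le c''W$, where $c''$ is a small constant. The funnels have $O(R\ell)$ nodes in total, so they fit within $n$ nodes. Lemma 4.2 gives $\ell\nu^2\ge6\varepsilon^2$. If $C$ is large, then $\ell=\Theta(W)$ and Lemma 4.1 applies.

We finish with a rigidity argument in the spirit of [16]. Fix the method's random choices and all earlier rounds, and let $X$ be the array at the start of a round. For each possible visitor $j$, let $T_j$ be the set of rows rewritten during its $2Q$ insertions. Call $j$ *failed* if the method is not $\varepsilon$-accurate after these insertions, and let $F$ be the number of failed visitors. For every other $j$, there is $c_j\in\mathbb R^R$ with
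$$\|\mathbf 1_{T_j^c}(Xc_j-v^{(j)})\|\le\varepsilon .$$
For failed $j$, put $c_j=0$.

Pick $u_i\in S_i$ uniformly for each $i$, and define an $M\times M$ matrix by
$$\Phi_{ij}=(Xc_j)_{u_i}\big/v^{(j)}_{u_j}.$$
It has rank at most $R$. Replace its failed columns, and all entries with $u_i\in T_j$, by the corresponding entries of the identity. The resulting matrix $\Phi'$ satisfies, in expectation over the $u_i$,
$$\mathbb E\operatorname{rank}\Phi'\le R+F+\frac1\ell\sum_j|T_j|,\qquad \mathbb E\|\Phi'-I\|_F^2\le\frac{M\varepsilon^2}{\ell\nu^2}\le\frac M6 .$$
Every $M\times M$ matrix obeys $\operatorname{rank}\Phi'+\|\Phi'-I\|_F^2\ge M$, because $I-\Phi'$ acts as the identity on its kernel. Since $R=M/6$, we obtain
$$\frac1M\sum_j|T_j|\ge\ell\Big(\frac23-\frac FM\Big).$$
The expectation of $F/M$ is at most $1/3$. Each round of $4Q$ updates therefore rewrites at least $\ell/3$ rows in expectation. Summing over the $\lfloor T/4Q\rfloor$ complete rounds finishes the proof. ∎

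## 5. Discussion

Under a fixed eigengap, the linear cost of a warm-started update can be replaced by a power of $1/\varepsilon$. For explicitly stored embeddings of bounded width and $r\ge3$, the best exponent is $\tau$. Retaining extra vectors does not lower this exponent as long as $R\le n\varepsilon^\tau$.

The results have several limits. The upper bound is amortized, its constants grow very quickly with $r$, and it assumes a known gap whose location does not move. We do not propose it as a replacement for established eigensolvers. The lower bound does not cover data structures that compute rows on demand, and it leaves $r=2$ open. Its eigenvectors are also localized, so a smaller exponent may be possible when the embedding is promised to be delocalized.

## Appendix A. Auxiliary results

**Theorem A.1** ([14]). Let $1<q_1<p<2$. Suppose a linear operator $\mathcal T$ satisfies $\operatorname{vol}\{|\mathcal T\mathbf 1_S|>h\}\le Ch^{-q}\operatorname{vol}(S)$ for all sets $S$, all $h>0$, and $q\in\{q_1,2\}$. Then its $L^p(\operatorname{vol})$ norm is bounded in terms of $C,q_1,p$ only.

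**Theorem A.2** ([8]). For every even $\Delta'\ge4$ and every sufficiently large number of nodes, there is a simple $\Delta'$-regular graph whose adjacency eigenvalues, other than the largest, have modulus at most $3\sqrt{\Delta'}$.

## Appendix B. Omitted proofs

### B.1. Proof of Proposition 2.1

We work with $P$ acting on functions, and all integrals are with respect to $\operatorname{vol}$. Choose $1<q<q_1<p$ so that, with $\theta=2/q-1$,
$$\kappa:=\lambda'-\mu\cosh(\theta\psi_0)>0 .$$
Fix $z\in\Gamma$ and a nonempty set $S$. Let $f=(z-P)^{-1}\mathbf 1_S$ and $F=|f|$, and define
$$a(h)=\operatorname{vol}(S)+\int_{F>h}F,\qquad \Psi(h)=\int_0^ha(s)\,ds=h\,a(h)+\int_{F\le h}F^2 .$$
We will show that $\Psi(h)=O(h^{2-q_1})\operatorname{vol}(S)$ for $h\le1$.

**Step 1: a crude decay rate.** Consider
$$w=(z-P)(f\mathbf 1_{F\le h})=\mathbf 1_S-(z-P)(f\mathbf 1_{F>h}).$$
The first expression gives $|w|\le3h$, and the second gives $\int|w|\le3a(h)$. The $L^2$ bound on the resolvent then yields $\int_{F\le h}F^2\le9\delta^{-2}h\,a(h)$. Thus $c\Psi(h)\le h\Psi'(h)$ almost everywhere, where $c=1/(1+9\delta^{-2})$. Integrating,
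$$\Psi(h')\le(h'/h)^c\,\Psi(h)\qquad(h'\le h).\tag{B.1}$$

**Step 2: a two-point inequality.** Put
$$\alpha=\frac{\theta\sinh(\theta\psi_0)}{\sinh\psi_0},\qquad \beta=\cosh(\theta\psi_0)-\alpha\cosh\psi_0 .$$
The ratio $\sinh(\theta x)/\sinh x$ decreases on $(0,\infty)$, so $\alpha\cosh x-\cosh(\theta x)$ is minimized on $[0,\infty)$ at $\psi_0$. Hence
$$\cosh(\theta x)\le\alpha\cosh x+\beta,\qquad \alpha+\beta\mu=\mu\cosh(\theta\psi_0).$$
Taking $x=0$ and using $\alpha<1$ shows that $\beta>0$.

For $k>0$, let $\varphi(s)=\min\{s,k^{2-q}s^{q-1}\}$. Given $s_1>s_2>0$, we have $\varphi(s_1)/\varphi(s_2)=(s_1/s_2)^\omega$ for some $\omega\in[q-1,1]$. Put $g_i=\sqrt{s_i\varphi(s_i)}$ and $x=\log(g_1/g_2)$. Since $0\le\frac{1-\omega}{1+\omega}\le\theta$,
$$s_1\varphi(s_2)+s_2\varphi(s_1)=2g_1g_2\cosh\Big(\frac{1-\omega}{1+\omega}\,x\Big)\le\alpha(g_1^2+g_2^2)+2\beta g_1g_2 .\tag{B.2}$$
The inequality between the outer terms extends to all $s_1,s_2\ge0$ by symmetry and continuity.

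**Step 3: the sharp rate on a good window.** Let $h'\le k\le h$. Call the window $(h',h]$ *good* if
$$\sum_{u:\,h'<F(u)\le h}\Pi_{uu}\le\frac{\kappa}{6\beta}.$$
Put $H=\min(F,h)$ and $g=\sqrt{H\varphi(H)}$. From $zf=Pf+\mathbf 1_S$ and $|z|\ge\lambda'$, we get
$$\lambda'H\le PH+P(F-h)_++\mathbf 1_S .$$
Multiply by $\varphi(H)\le\varphi(h)$, integrate, and apply (B.2) to every edge. This gives
$$\lambda'\int g^2\le\alpha\int g^2+\beta\int g\,Pg+\varphi(h)a(h).$$
Assumption 1 gives $\int g\,Pg\le\mu\int g^2+\int(\Pi g)^2$, where $\Pi$ now acts on functions. Therefore
$$\kappa\int g^2\le\beta\int(\Pi g)^2+\varphi(h)a(h).$$

Split $g$ over the three sets $\{F\le h'\}$, $\{h'<F\le h\}$, and $\{F>h\}$. On the first, $\int g^2\le\Psi(h')$, because $g\le F$. On the third, $\int g^2\le\varphi(h)a(h)$. For a good window, the projection of the middle part has squared norm at most $\frac\kappa{6\beta}\int g^2$. Hence
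$$\int(\Pi g)^2\le3\Psi(h')+\frac{\kappa}{2\beta}\int g^2+3\varphi(h)a(h),$$
and so $\int g^2=O(\Psi(h')+\varphi(h)a(h))$.

Since $\varphi(s)\ge\min(s,k)$, we also have $\Psi(k)\le\int g^2+k\,a(h)$. Moreover, $k\,a(h)\le\varphi(h)a(h)\le(k/h)^{2-q}\Psi(h)$. Altogether, for some constant $C_2\ge1$,
$$\Psi(k)\le C_2\big(\Psi(h')+(k/h)^{2-q}\Psi(h)\big).$$
Choose $\Lambda_0$ with $C_2\Lambda_0^{-c}=1/2$. Take $k=\Lambda_0h'$ and $h=\Lambda h'$, where $\Lambda\ge\Lambda_0$. By (B.1), the first term on the right is at most $\Psi(k)/2$. If the constant $\Lambda$ is large enough, every good window therefore satisfies
$$\Psi(h/\Lambda)\le\Psi(k)\le2C_2(\Lambda_0/\Lambda)^{2-q}\Psi(h)\le\Lambda^{-(2-q_1)}\Psi(h).\tag{B.3}$$

**Step 4: few windows are bad.** Since $\operatorname{tr}\Pi\le r$, at most $6\beta r/\kappa$ of the disjoint windows $(\Lambda^{-j-1},\Lambda^{-j}]$, $j\ge0$, fail to be good. Use (B.3) on the good windows and the monotonicity of $\Psi$ on the others. As $\Psi(1)\le(1+\delta^{-2})\operatorname{vol}(S)$, we obtain $\Psi(h)=O(h^{2-q_1})\operatorname{vol}(S)$ for $h\le1$. Thus
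$$\operatorname{vol}\{F>h\}\le\Psi(h)/h^2=O(h^{-q_1})\operatorname{vol}(S).$$
For $h\ge1$, the same estimate follows from the $L^2$ bound and Chebyshev's inequality. Theorem A.1 now bounds $\mathcal R(z)$ in $\|\cdot\|_p$. The bound in $\|\cdot\|_{p'}$ follows by duality, because $\mathcal R(z)^\top=\mathcal R(z)$. Integrating over $\Gamma$ gives the bounds for $\Pi$. ∎

### B.2. Proof of Lemma 2.4

**Coarsening.** Suppose $\|x^*\|_p\le B$ and $\|x-x^*\|\le\eta$. Define $h$ by $h^{2-p}B^p=\eta^2$, so that $(B/h)^p=\eta^2/h^2=(B/\eta)^{\tau_+}$. Obtain $x'$ by zeroing the entries of $x$ of height at most $h$. We claim that
$$\operatorname{vol}(\operatorname{supp}x')\le8(B/\eta)^{\tau_+},\qquad \|x'\|_p\le4B,\qquad \|x'-x^*\|\le4\eta.\tag{B.4}$$

At a retained node, either $x^*$ or $x-x^*$ has height above $h/2$. The first bound follows from Markov's inequality, and the second then follows from (1.1).

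At a discarded node, either $x^*$ has height at most $2h$, or $|x^*_u|\le2|x_u-x^*_u|$. These two kinds of nodes contribute at most $2\eta^2$ and $4\eta^2$, respectively, to $\|x^*\|^2$. This proves the third bound.

**Iteration.** First coarsen $\tilde w$ to $w'$ by (B.4), and let $x^*=\mathcal R(z)w'$. Then $\|x^*-\mathcal R(z)w\|=O(\eta)$, and Proposition 2.1 gives $\|x^*\|_p\le B'$ with $B'=O(B)$.

Choose a constant $J$ with $(1-\delta^2/9)^J\le1/16$, and define the polynomial $\pi$ by
$$1-(z-s)\pi(s)=\big(1-(z-s)(\bar z-s)/9\big)^J .$$
It has bounded degree and bounded coefficients, and $\|I-(z-N)\pi(N)\|\le1/16$.

Suppose that $\|x-x^*\|\le2\eta'$ and $\|x\|_p\le4B'$. Then $x+\pi(N)(w'-(z-N)x)$ is within $\eta'/8$ of $x^*$. Evaluate this vector by Horner's rule. Before each of the $O(1)$ multiplications by $N$, coarsen the operand with error at most a small constant times $\eta'$. All operands have $p$-norm $O(B)$, so each multiplication costs $O(\min\{(B/\eta')^{\tau_+},|G|\})$. The result is within $\eta'/4$ of $x^*$. One more application of (B.4) gives a new iterate with error at most $\eta'$, $p$-norm at most $4B'$, and support volume $O((B/\eta')^{\tau_+})$.

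Start from $x=0$ with $\eta'$ a sufficiently large constant, and halve $\eta'$ until it is at most $\eta$. This takes $O(\log(2/\eta))$ rounds. ∎
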